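\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mA}{\bm{A}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mM}{\bm{M}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\loc}{loc}

\title{Locally Verifiable Near-Ramanujan Overlay Networks\\
for Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the clients in decentralized federated learning (DFL) can confirm,
from neighborhoods of constant radius alone, that a suitably designed overlay
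network is a near-optimal expander. For every degree $d\ge3$ and every
$\epsilon\in(0,1)$ we give a finite list of unlabeled neighborhoods of radius
$O_d(\epsilon^{-1/2})$ with two properties. First, every finite connected graph
whose neighborhoods are all on the list is $d$-regular, and its nontrivial
eigenvalues are at most $2\sqrt{d-1}+\epsilon$ in absolute value. Second, such
graphs exist on every sufficiently large number $N$ of vertices with $dN$ even.
The check uses no certificates, no randomness, and no knowledge of $N$. It is a
sufficient condition, and it does not accept every near-Ramanujan graph. The
slack $\epsilon$ is necessary: a list of radius $r$ that admits infinitely many
connected $d$-regular graphs admits one whose second eigenvalue is at least
$2\sqrt{d-1}+c_d(d-1)^{-2r}$. The construction uses abelian lifts whose spectrum
can be checked in sublinear time, so that a transcript of the check fits into a
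sparse rewiring of the network itself.
\end{abstract}

\noindent\textbf{Key words.} Decentralized federated learning; Overlay networks;
Ramanujan graphs; Local verification.

\smallskip
\noindent\textbf{AMS subject classifications.} 05C48, 05C50, 68R10, 68W15.

\section{Introduction}
In \emph{federated learning}, $N$ clients minimize an average
$f(\bm w)=\frac1N\sum_{i=1}^N f_i(\bm w)$ of private loss functions while a
server averages their models \cite{mcmahan}. \emph{Decentralized federated
learning} (DFL) dispenses with the server \cite{sun}. The clients are the
vertices of an overlay network, and after a few local gradient steps each client
averages its model with those of its neighbors. The degree $d$ of the overlay
sets the cost of a round, and its nontrivial eigenvalues set the speed at which
the models agree. A large $d$-regular graph has second eigenvalue at least
$2\sqrt{d-1}-o(1)$ \cite{nilli}. It is \emph{Ramanujan} if its nontrivial
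eigenvalues are at most $2\sqrt{d-1}$ in absolute value, and
\emph{near-Ramanujan} if this holds up to a small $\epsilon$.

Hua, Miller, Bertozzi, Qian, and Wang \cite{hua} advocate such graphs as DFL
overlays and approximate them by random virtual rings. In doing so they point to
an obstacle \cite[Section 4]{hua}: a client cannot tell from local information
that the network as a whole is Ramanujan. The obstacle matters for reliability.
A random overlay is good with high probability when it is sampled, but after
failures and repairs no participant holds the whole topology. The obstacle also
looks fundamental. Large Ramanujan graphs resemble a tree near almost every
vertex \cite{agv}, and a graph that resembles a tree near even one vertex is
locally indistinguishable from a graph with a bottleneck.

In this paper \emph{we determine how far this obstacle extends. It is real for
the exact Ramanujan bound. It disappears when any positive slack is allowed and
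the overlay is designed for the purpose.}

\subsection{Our contribution}
A \emph{rule} of radius $r$ is a list of allowed neighborhoods of radius $r$.
For every $d\ge3$ and $\epsilon\in(0,1)$ we prove the following.
\begin{itemize}[leftmargin=*]
\item One rule of radius $O_d(\epsilon^{-1/2})$ forces every finite connected
graph that obeys it to be $d$-regular with nontrivial eigenvalues at most
$2\sqrt{d-1}+\epsilon$ in absolute value. Connected graphs that obey it exist
for all large $N$ with $dN$ even (Theorem~\ref{thm:main}).
\item These overlays can absorb $c(d,\epsilon)N$ arbitrary client failures,
taken in pairs when $d$ is odd. After each failure, some $O_d(1)$ edge changes
restore the rule. We prove that such repairs exist, and do not give a
distributed protocol for finding them.
\item Every rule that enforces this eigenvalue bound and admits infinitely many
connected $d$-regular graphs has radius at least
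$\frac12\log_{d-1}(1/\epsilon)-O_d(1)$. No such rule enforces the exact
Ramanujan bound (Theorem~\ref{thm:lower}).
\end{itemize}

The idea is to let the network carry a proof of its own expansion. Local
constraints can verify a computation that is written into the topology. Two
difficulties arise. The computation must occupy a small fraction of the network,
since otherwise it destroys the spectrum, so it must be much shorter than the
graph it certifies. It must also be tied to the actual network, which it cannot
afford to read. Abelian lifts resolve both. A Fourier transform over the fiber
checks their spectrum in sublinear time, and their automorphisms, which can be
verified locally, reduce the identification of the whole graph to a small number
of probes.

\subsection{Additional related works}
\paragraph{Local criteria for expansion.}
Local structure can force some expansion. Examples are \.Zuk's criterion for
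property (T) \cite{zuk} and Oppenheim's trickle-down theorem \cite{oppenheim};
see also \cite{clp}. The closest result is due to Adler, K\"ohler, and Peng
\cite{akp}, who use the zig-zag product to define a class of bounded-degree
expanders in first-order logic, and who remove edge labels by gadgets. Their
class has a constant spectral gap. Jeronimo, Mittal, Roy, and Wigderson
\cite{jmrw} give a local amplification, which also applies to groups with
property (T), that reaches eigenvalues $d^{1/2+o(1)}$ as the degree grows. We
know of no earlier local criterion that reaches $2\sqrt{d-1}+\epsilon$ on an
infinite family in any fixed degree $d\ge3$. Since a rule is a first-order
sentence, Theorem~\ref{thm:main} gives a first-order definable class whose
connected members are near-Ramanujan.

\paragraph{Network design.}
Ramanujan and near-Ramanujan graphs come from number theory \cite{lps}, from
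random models \cite{friedman,bordenave}, and from polynomial-time algorithms
\cite{mop,alon,openai}. These results do not provide a local check. Expanding
abelian lifts were found in \cite{ackm}, and near-Ramanujan ones in
\cite{jmopt}. Our Lemma~\ref{lem:lift} is a variant of the latter result, proved
by the trace method of \cite{mop,jmopt}; we include it to control the order and
the girth. That well-separated modifications barely affect the spectrum is an
idea we take from Alon \cite{alon}, and we implement it with the IMS
localization formula \cite{simon}. Enforcing a computation by local constraints
goes back to tilings \cite{berger}. Our encoding of parse trees follows
\cite{lst}.

\paragraph{Practical network construction.}
Protocols for building and repairing expander overlays include
\cite{lawsiu,dex,fedlay}. Their guarantees concern networks that the protocol
has produced, whereas our guarantee holds for any network that passes the check,
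whatever its history. Proof labeling schemes \cite{kkp} also verify global
properties locally, but they give each node a certificate whose length usually
grows with $N$.

\subsection{Notations}
Graphs are finite and simple. We fix $d\ge3$ and put
\[
q=d-1,\qquad \theta=2\sqrt q,\qquad
\sigma=1\text{ for even }d,\qquad \sigma=2\text{ for odd }d.
\]
The adjacency matrix $\mA$ of an $N$-vertex graph $G$ has eigenvalues
$\lambda_1(G)\ge\dots\ge\lambda_N(G)$, and
$\mu(G)=\max\{|\lambda_2(G)|,|\lambda_N(G)|\}$. The infinite $d$-regular tree
has adjacency norm $\theta$, so every forest of maximum degree at most $d$ has
norm at most $\theta$. Balls are induced subgraphs. We write
$[b]=\{1,\dots,b\}$. The unit vectors of $\ZZ^k$ are $e_1,\dots,e_k$, and their
sum is $\mathbf 1$. Constants in $O_d(\cdot)$ depend on $d$ only.

\subsection{Organization}
Section~\ref{sec:theory} states the main results. Section~\ref{sec:design}
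designs a verifiable network that has auxiliary labeled links, and
Section~\ref{sec:unlabeled} absorbs these links into the topology.
Section~\ref{sec:conclusion} lists open questions. The proofs are in the
appendix.

\section{Theory of Local Verification}\label{sec:theory}

\begin{definition}[Rule]
The \emph{$r$-view} of a vertex $v$ is the isomorphism type of the ball of
radius $r$ around $v$, rooted at $v$. A \emph{rule of radius $r$} is a set of
$r$-views. A graph \emph{passes} the rule if the $r$-view of each of its
vertices belongs to the set.
\end{definition}

Clients that report their neighbors truthfully can assemble their views in $r$
communication rounds. Addresses are needed to assemble a view, but the verdict
does not depend on them.

\subsection{Verification of near-Ramanujan overlays}

\begin{theorem}[Local verification]\label{thm:main}
For every $d\ge3$ and $\epsilon\in(0,1)$ there are a rule of radius
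$O_d(\epsilon^{-1/2})$ and constants $c,N_0>0$, depending on $d$ and
$\epsilon$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Every connected graph $G$ that passes is $d$-regular and satisfies
$\mu(G)\le2\sqrt{d-1}+\epsilon$.
\item For every $N\ge N_0$ with $dN$ even, some connected graph on $N$ vertices
passes.
\item For every such $N$ there are connected passing graphs $G_{N'}$, one for
each order $N'\in[(1-c)N,N]$ with $dN'$ even, such that the following holds
whenever $N'-\sigma\ge(1-c)N$. If any $\sigma$ vertices of $G_{N'}$ are deleted,
then $O_d(1)$ edge changes among the remaining vertices produce a copy of
$G_{N'-\sigma}$.
\end{enumerate}
\end{theorem}

Part (a) applies to each connected component separately. Hence, after any
failures or rewirings, a component that violates the bound contains a client
that detects a violation of the rule.

The convergence bound of \cite{sun} and the stability bound of \cite{hua} depend
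on the topology through $\lambda(\mM)$, the largest absolute value of a
nontrivial eigenvalue of the mixing matrix. The design criterion of \cite{hua}
is the reduced condition number $\kappa=(d-\lambda_N(G))/(d-\lambda_2(G))$ of
the Laplacian. Part (a) immediately bounds both.

\begin{corollary}[Verified mixing]
Let $\epsilon\le1/10$. On every connected overlay that passes the rule of
Theorem~\ref{thm:main}, the mixing matrix $\mM=(\mA+\epsilon\mI)/(d+\epsilon)$
and the Laplacian satisfy
\[
\lambda(\mM)\le\frac{2\sqrt{d-1}+2\epsilon}{d+\epsilon}<1,\qquad
\kappa\le\frac{d+2\sqrt{d-1}+\epsilon}{d-2\sqrt{d-1}-\epsilon}.
\]
\end{corollary}

\subsection{Limits of local verification}

\begin{theorem}[Slack is necessary]\label{thm:lower}
For every $d\ge3$ there is $c_d>0$ with the following property. If infinitely
many connected $d$-regular graphs pass a rule of radius $r\ge1$, then infinitely
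many of them satisfy
\[
\lambda_2(G)\ge2\sqrt{d-1}+c_d(d-1)^{-2r}.
\]
\end{theorem}

This makes the remark in \cite{hua} rigorous for the exact Ramanujan bound. The
proof combines the covering argument of Angluin \cite{angluin} with the
principle of Ab\'ert, Glasner, and Vir\'ag \cite{agv} that short cycles
everywhere raise the spectral radius. It also shows that a rule which accepts a
connected $d$-regular graph with one acyclic ball of radius $r+1$ accepts a
connected graph with $\lambda_2\ge d-4q^{-r}$. Large random overlays have such
balls, so the overlay in Theorem~\ref{thm:main} has to be designed.

\section{Network Topology Design}\label{sec:design}

\subsection{Lifts that can be checked in sublinear time}
A \emph{design} is a tuple $D=(m,k,B,a)$. Here $m\ge2$ and $k\ge3$ are integers,
and $B$ is a $d$-regular graph on $[b]$ with $m\le b\le m^3$. The \emph{voltage}
$a$ assigns an element of $H=\ZZ_m^k$ to each ordered pair of adjacent vertices,
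with $a(w,v)=-a(v,w)$. The \emph{lift} $B^a$ has vertex set $[b]\times H$, and
$(v,h)$ is adjacent to $(w,h+a(v,w))$ for each neighbor $w$ of $v$. The sets
$\{v\}\times H$ are its \emph{fibers}.

\begin{lemma}[Good lifts]\label{lem:lift}
Fix $k\ge3$, $\gamma$, and $\eta>0$. For every large $m$ there is a design in
which $b$ is the even member of $\{m^2,m^2+1\}$, the girth of $B$ exceeds
$\gamma$, and $\mu(B^a)\le\theta+\eta$.
\end{lemma}

\begin{lemma}[Fourier test]\label{lem:test}
There are a deterministic multitape Turing machine and a constant $k_0$, both
depending only on $d$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If the machine accepts a design, then $\mu(B^a)\le\theta d^{12/k}$.
\item For fixed $k\ge k_0$ and large $m$, it accepts every design with
$\mu(B^a)\le\theta d^{1/k}$ within $m^{k+1}(\log m)^{O(1)}$ steps.
\end{enumerate}
\end{lemma}

The lifts of Lemma~\ref{lem:lift} have about $m^{k+2}$ vertices. The test takes
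fewer steps than that, by a factor of almost $m$.

\subsection{A word that describes the lift}
A \emph{probe} is a tuple $(v,w,h,\delta)$ with $v\le w$ in $[b]$,
$h\in[2m]^k$, and $\delta\in\{0,1,2\}$. The probes of a design are:
\begin{itemize}[leftmargin=*]
\item $(v,v,m\mathbf1,0)$ and $(v,v,m\mathbf1+me_i,0)$, for $v\in[b]$ and
$i\in[k]$;
\item $(v,w,h,1)$ for each edge $vw$ with $v<w$, where $h\in[m]^k$ represents
$a(v,w)$;
\item $(v,w,h,2)$ for each path $vuw$ with $v<w$, where $h\in[m]^k$ represents
$a(v,u)+a(u,w)$.
\end{itemize}
There are $J=b(k+1+d^2/2)$ probes, and each vertex of $B$ occurs as $v$ or $w$
in $k+1+d^2$ of them. We list them in a fixed lexicographic order that does not
depend on $a$ and starts with $(1,1,m\mathbf1,0)$. For commuting automorphisms
$t_1,\dots,t_k$ of a graph we write $t^h=t_1^{h_1}\cdots t_k^{h_k}$.

\begin{lemma}[Probes determine a component]\label{lem:probe}
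Let $D$ be a design with $\mu(B^a)<d$, and let $X$ be a $d$-regular graph with
commuting automorphisms $t_1,\dots,t_k$. Suppose that vertices $x_1,\dots,x_b$
satisfy $\dist(x_v,t^hx_w)=\delta$ for every probe $(v,w,h,\delta)$. Then the
vertices $t^hx_v$, for $v\in[b]$ and $h\in\ZZ^k$, form a connected component
$X_0$ of $X$, and $\mu(X_0)\le\mu(B^a)$.
\end{lemma}

To avoid crowding, the $j$th probe will be carried out after a translation by
$t^{c_j}$. Put $c_1=0$ and $c_{j+1}=c_j+e_{i_j}$, where $i_j=3$ if $m^2\mid j$,
$i_j=2$ if $m\mid j$ but $m^2\nmid j$, and $i_j=1$ otherwise. The first three
coordinates of $c_{j+1}$ are
$j-\lfloor j/m\rfloor$, $\lfloor j/m\rfloor-\lfloor j/m^2\rfloor$, and
$\lfloor j/m^2\rfloor$. Modulo $m$ they determine the last three base-$m$ digits
of $j$. Hence $c_1,\dots,c_{m^3}$ are distinct in $H$.

The word $P(D)$ consists of $J$ \emph{rounds}. Let $(v,w,h,\delta)$ be the $j$th
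probe. Round $j$ has $b$ \emph{home} letters, one for each vertex of $B$ in
increasing order. Directly after the home letter of $w$ comes an
\emph{excursion}, which consists of $k$ blocks of $h_1,\dots,h_k$ letters. The
home letter of $v$ is the \emph{opening mark} of the round, and the last letter
of the excursion is its \emph{closing mark}. The letters record only the
following information.
\begin{itemize}[leftmargin=*]
\item A home letter records whether it starts its round, whether $j=1$, and the
\emph{clock direction} $i_{j-1}\in\{1,2,3\}$ if $j>1$. It also records whether
it is an opening mark, and if so the value of $\delta$.
\item An excursion letter records whether it starts a block and whether it is a
closing mark.
\end{itemize}
With a padding letter $\#$, this gives a finite alphabet $\Sigma$ that does not
depend on $D$.

The design can be read off from $P(D)$: the first round gives $b$, $m$, and $k$,
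and the rounds with $\delta=1$ give $B$ and $a$. Consider the machine that
checks in polynomial time that its input has the form $P(D)$ and then runs the
Fourier test on $D$. For fixed $k$ we have $|P(D)|=O(m^6)$. So after enlarging
$k_0$, this machine also obeys the time bound of Lemma~\ref{lem:test}(ii). We
enlarge $k_0$ further so that $k_0\ge13$ and $\theta d^{12/k_0}<d$. Define
\[
\mathcal L=\{P(D)\,\#^p:\ \text{the machine accepts $P(D)$ within $p$ steps}\}.
\]
A multitape machine decides $\mathcal L$ in linear time by using the padding as
a timer. We use two classical results.
\begin{enumerate}[label=(F\arabic*)]
\item A language accepted in linear time by a nondeterministic multitape Turing
machine is the image, under a letter-to-letter map, of an intersection of three
context-free languages \cite{bookgreibach}.
\item A context-free language without the empty word has a grammar in which the
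right side of every production begins and ends with a terminal. A single
terminal is allowed \cite{rosenkrantz,engelfriet}.
\end{enumerate}
We fix three such grammars for $\mathcal L$, over an alphabet $\Sigma'$ with a
map $\Sigma'\to\Sigma$. They depend only on $d$.

\subsection{Local conditions on a linked graph}
A \emph{linked graph} is a $d$-regular graph $X$ together with finitely many
\emph{links}. A link $x\to y$ is an ordered pair of vertices, possibly equal,
and carries a \emph{type}. Links are not edges: distances, balls, and
eigenvalues refer to $X$ alone. The linked graph is \emph{link-connected} if it
becomes connected when links are counted as edges.

Fix $k\ge k_0$ and an even integer $s\ge4$, and put $K_0=4k(k+2+d^2)+1$. We
impose five conditions. Any object that a condition mentions is required to
exist.

\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item \emph{Automorphisms.} There are link types $1,\dots,k$. For each
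$i\in[k]$ and each vertex $x$, some link of type $i$ starts within distance
$2s+1$ of $x$. Exactly one vertex $x'$ satisfies $\dist(x',y')=\dist(x,y)$ for
all links $y\to y'$ of type $i$ with $\dist(x,y)\le2s+1$. Put $t_ix=x'$. The
same holds for the reversed links and defines a map $t_i^-$. The maps $t_i$ and
$t_i^-$ preserve adjacency and are inverse to each other, and $t_1,\dots,t_k$
commute.

\item \emph{Tapes.} Some pairs $z\in V(X)\times[K_0]$ are \emph{cells}. The
first coordinate of a cell is its \emph{location} $\loc(z)$, and the second is
its \emph{slot}. Each cell is declared by exactly one loop link at its location.
The type of this link records the slot, a letter of $\Sigma'$, a bit, and an
index $\iota(z)\in\{0,\dots,k\}$. All further links in (R2)--(R4) join cells,
and their types record the slots of both ends.

A cell $z$ has at most one outgoing \emph{successor} link, to $z^+$, and at most
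one incoming successor link, from $z^-$. It has exactly one outgoing
\emph{parent} link, to $\pi(z)$. A cell without a predecessor has bit $0$ and is
its own parent. If $z$ has a successor, then $z$ and $z^+$ have different bits,
and $\pi(z^+)$ equals $\pi(z)$ or $\pi(z)^+$ according as the bit of $z$ is $0$
or $1$.

\item \emph{Grammars.} For each of the three grammars there are links labeled by
its nonterminals. A cell without a predecessor has a link, labeled by the start
symbol, to a cell without a successor. For every link $z\to z'$ labeled $Y$
there are a production $Y\to Y_1\cdots Y_p$ and cells $z_i,z_i'$ with $z_1=z$,
$z_{i+1}=(z_i')^+$, and $z_p'=z'$. If $Y_i$ is a terminal, then $z_i=z_i'$
carries the letter $Y_i$. Otherwise $z_i\to z_i'$ is a link labeled $Y_i$.

\item \emph{Pointers.} From here on we read letters in $\Sigma$. Let
$(Q_0,Q_1)$ be any of the following three pairs of classes of cells:
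\begin{itemize}
\item homes other than the start of round $1$, and all homes;
\item starts of rounds other than round $1$, and all starts of rounds;
\item closing marks, and opening marks.
\end{itemize}
Each pair has its own kind of \emph{back} link. For every back link $z\to z'$,
either $z'\in\{z,z^-\}$, or $z^-$ and $(z')^+$ are outside $Q_1$ and
$z^-\to(z')^+$ is a back link of the same kind. Every cell in $Q_0$ has a back
link of this kind to a different cell that lies in $Q_1$. We call that cell its
\emph{previous home}, \emph{previous start}, or \emph{opening mark},
respectively.

Every home $z$ outside round $1$ has exactly one outgoing \emph{up} link, to a
home $z^\uparrow$, and no other cell has one. If $z$ starts a round, then
$z^\uparrow$ is its previous start. Otherwise the previous home of $z^\uparrow$
is $y^\uparrow$, where $y$ is the previous home of $z$.

\item \emph{Locations.} Homes have index $0$. For an excursion cell,
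$\iota(z)=\iota(z^-)+1$ if it starts a block and $\iota(z)=\iota(z^-)$
otherwise. Closing marks have index $k$. Moreover:
\begin{itemize}
\item $\loc(z)=t_i\loc(z^\uparrow)$ for a home $z$ with clock direction $i$;
\item $\loc(z)=t_{\iota(z)}\loc(z^-)$ for an excursion cell $z$;
\item a closing mark and its opening mark are located at the distance $\delta$
that the opening mark records;
\item a padding cell is located within distance $7s$ of its predecessor;
\item every vertex of $X$ is within distance $s$ of the location of a cell.
\end{itemize}
\end{enumerate}

We also allow two \emph{idle} types. As part of the conditions, links of these
types must be loops; they are otherwise ignored. In total there are
$T=O_d(k^4)$ types, independently of $s$. The conditions are \emph{$s$-local} in
the following sense. If edges have length $1$ and links have length $s$, then
each vertex can check its share of them by looking to distance $O_d(s)$.

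\begin{proposition}[Linked networks]\label{prop:linked}
Let $k\ge k_0$. There is $K=O_d(k^2)$ such that the following holds for every
even $s\ge4$.
\begin{enumerate}[label=(\roman*)]
\item Every link-connected linked graph that satisfies (R1)--(R5) has
$\mu(X)\le\theta d^{12/k}$.
\item For every large $m$ there is a linked graph without idle links that
satisfies (R1)--(R5), in which $X$ is connected, has girth greater than $100s$,
and has an even number $(1+o(1))m^{k+2}$ of vertices. Every ball of radius $s/2$
in $X$ contains at most $K$ link ends.
\end{enumerate}
\end{proposition}

\section{Network Design Without Labels}\label{sec:unlabeled}
We now replace each link by a rewiring that keeps the graph $d$-regular and that
can be recognized and undone locally. Let $g\ge2$ be an integer with $g^9\ge T$,
and let $\rho\ge1$ be another integer.

\paragraph{Cores.}
Put $\nu=100d$. For $j\in\{\nu,\nu+\sigma\}$, take the $d$-regular circulant
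graph on $\ZZ_j$ with generators $\pm1,\dots,\pm\lfloor d/2\rfloor$, together
with $j/2$ if $d$ is odd. Delete four disjoint edges $p_1p_1',\dots,p_4p_4'$
that are not on the cycle generated by $1$. This gives two $2$-connected
\emph{skeletons}. Orient their edges arbitrarily and number them $e=1,2,\dots$
in each skeleton. Let $E$ be the number of edges of the larger one.

In the smaller skeleton, choose nine edges whose ends all have degree $d$.
Assign to each type, except the second idle type, its own vector $(\tau_e)$ with
entries in $\{0,\dots,g-1\}$ and with support in these nine edges. The
\emph{core} of the type is obtained from the smaller skeleton by subdividing
each edge $e$ into a path of length
\[
l_e=2^eEg+\tau_e .
\]
The second idle type uses the larger skeleton and $\tau=0$. Let $L=O_d(g)$ be
the largest number of vertices in a core.

Cores of different types are not isomorphic, and no core has a nontrivial
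automorphism. To see this, call a maximal path whose inner vertices have degree
two a \emph{thread}. Since $\sum_e\tau_e<Eg$, the length of a thread determines
the set of skeleton edges in it. The nine chosen edges are threads by
themselves, so the thread lengths determine the skeleton and $\tau$. An
automorphism preserves each thread. A core is $2$-connected and has more than
two vertices of degree at least three. So every thread has distinct ends, and no
two such vertices meet the same set of threads. Hence every vertex is fixed.

\paragraph{Inserting a link.}
To insert a link $x\to y$, choose four paths in $X$, called \emph{sites}, where
the $i$th runs from $u_i$ to $u_i'$. The \emph{anchors} $u_1,u_2$ lie at
distance $\rho$ from $x$ in different directions, and the anchors $u_3,u_4$ lie
likewise around $y$. Sites $2$, $3$, and $4$ are single edges. The inner
vertices of site $1$ are divided into consecutive \emph{segments}, one for each
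skeleton edge $e$ in order, where segment $e$ has $l_e-1$ vertices.

Delete all site edges that do not lie inside a segment, and add a new copy of
the vertex set of the skeleton. Join the first and last vertices of segment $e$
to the tail and head of $e$. Finally join $u_i$ to $p_i$ and $u_i'$ to $p_i'$.
The result is $d$-regular and contains a copy of the core. The operation adds
$\nu$ or $\nu+\sigma$ vertices and changes $O_d(1)$ edges.

\paragraph{The rule.}
A graph $G$ passes if it satisfies the following conditions.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item $G$ is $d$-regular. Each component of the union of all cycles of length at
most $L$ is an induced copy of a core, and distinct components are at distance
greater than $L$. Let $W$ be the set of skeleton vertices of these copies.
\item Distinct vertices of $W$ are at distance at least $2g+2$, and the ball of
radius $g$ around each of them is a tree.
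\end{enumerate}
Each copy determines its type, its ordered and oriented segments, and the
vertices $u_i,u_i'$, which are the neighbors of $p_i,p_i'$ outside the copy. We
can therefore undo the insertions by deleting $W$ and restoring the site edges.
By (G2), the neighbors of $W$ are pairwise nonadjacent and each has exactly one
neighbor in $W$. The restored edges form a perfect matching on them. So the
result is a simple $d$-regular graph $X$.
\begin{enumerate}[label=(G\arabic*),leftmargin=*,start=3]
\item For each copy of a core, exactly one vertex $x$ is at distance $\rho$ in
$X$ from both $u_1$ and $u_2$, and exactly one vertex $y$ is at distance $\rho$
from both $u_3$ and $u_4$. This defines a link $x\to y$ with the type of the
core.
\item The \emph{decoded} linked graph obtained in this way satisfies (R1)--(R5).
\end{enumerate}

\begin{lemma}[Decoding]\label{lem:decode}
If $s\ge\rho+L$, then (G1)--(G4) form a rule of radius $O_d(s)$. If $G$ is
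connected and satisfies (G1)--(G3), then the decoded linked graph is
link-connected, and
\[
\mu(G)\le\max\{\mu(X),\theta\}+2d/g^2 .
\]
\end{lemma}

\begin{lemma}[Encoding]\label{lem:encode}
Let $X$ be connected with girth greater than $4\rho+2L$. Suppose that every ball
of radius $2\rho+3L$ contains at most $K'$ link ends, where
$q^{\rho-1}>2K'd^{3L+1}$. Then sites can be chosen for all links so that
inserting any subset of the links gives a connected graph that satisfies
(G1)--(G3) and decodes to $X$ with that subset of links.
\end{lemma}

\subsection{Network recovery from node failures}
Idle links hold spare clients. The two idle types hold $\nu$ and $\nu+\sigma$
clients, so combinations of them can hold any large multiple of $\sigma$. This
is how we reach every admissible $N$. When $\sigma$ clients fail, we change
$O_d(1)$ idle links so as to release $\sigma$ spare clients, and these take over
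the edges of the failed ones. The lift and the tape stay the same, so no
eigenvalue has to be recomputed. The count is given in
Appendix~\ref{app:main}.

\section{Concluding Remarks}\label{sec:conclusion}
We showed that in every degree $d\ge3$ a rule of constant radius can force
spectral expansion arbitrarily close to the optimum at every large admissible
size, and that no rule admitting infinitely many connected graphs can force the
optimum itself. The result is one of existence. The constants in the radius and
the threshold $N_0$ are very large, and we do not claim that the design is
practical at the sizes used in the experiments of \cite{hua}.

Three questions remain open. The least possible radius lies between
$\Omega_d(\log(1/\epsilon))$ and $O_d(\epsilon^{-1/2})$, and we do not know its
order. Our guarantee requires every client to accept, and it would be useful to
have a version that tolerates a small fraction of rejections. Finally, one would
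like a distributed protocol that builds and repairs a passing overlay.

\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:lift}}
We use three facts about a uniformly random $d$-regular graph $B$ on $b$
vertices. With probability $1-o(1)$ it has $\mu(B)\le\theta+\eta$
\cite{friedman,bordenave}. With probability $1-o(1)$ each of its balls of radius
$R=\lfloor\frac15\log_qb\rfloor$ contains at most one cycle
\cite[Lemma 2.1]{lubetzkysly}. Its girth exceeds $\gamma$ with probability
bounded away from zero \cite{bollobas}. Fix a graph $B$ with all three
properties, and choose the voltages independently and uniformly, one for each
edge.

For a character $\chi$ of $H$, let $\mA_\chi$ be the Hermitian $b\times b$
matrix with entries $\chi(a(v,w))$ on adjacent pairs and $0$ elsewhere. The
Fourier transform on the fibers shows that the adjacency matrix of $B^a$ is
unitarily equivalent to $\bigoplus_\chi\mA_\chi$. The trivial character gives
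$B$. So it suffices to bound $\|\mA_\chi\|$ for all $\chi\ne1$.

Let $p=\lceil C\log b\rceil$, with a constant $C$ to be chosen, and expand
$\tr\mA_\chi^{2p}$ as a sum over closed walks. The weight of a walk depends only
on its reduction, which is the nonbacktracking walk obtained by erasing
backtracks. The expected weight is zero if the reduction uses some edge exactly
once. The number of walks of length $2p$ with a given reduction of length $j$
equals the number of walks of length $2p$ in the infinite tree from the root to
a given vertex at distance $j$. At least $q^j$ vertices share this count, so by
the norm bound on the tree it is at most $\theta^{2p}q^{-j/2}$. Hence
\begin{equation}\label{eq:trace}
\mathbb E\tr\mA_\chi^{2p}\le\theta^{2p}\sum_{v\in[b]}\sum_{j=0}^{2p}
n_j(v)\,q^{-j/2},
\end{equation}
where $n_j(v)$ counts the nonbacktracking walks of length $j$ from $v$ to $v$
that use no edge exactly once. We claim that
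$n_j(v)\le(\log b)^{O(1)}q^{j/2}$, with an exponent depending on $C$ and $d$.

Let $Y$ be the subgraph traced by such a walk. It has at most $j/2$ edges. Put
$R'=\lfloor(R-1)/3\rfloor$. Taking every $R'$th vertex of the walk gives at most
$F=\lceil2p/R'\rceil+1=O(1)$ centers. A breadth-first search in $Y$ from these
centers gives a spanning forest with at most $F$ trees, each of depth at most
$R'$. Two trees that are joined by an edge lie in a ball of radius
$3R'+1\le R$. So $Y$ has at most one further edge within each tree, and at most
two edges between any two trees. Therefore $|E(Y)|-|V(Y)|+1\le F^2$.

Call a step \emph{fresh} if it reaches a vertex for the first time. The fresh
steps form a spanning tree of $Y$, so there are at most $j/2$ of them. The walk
is closed and does not backtrack. So each maximal run of fresh steps is followed
by the first use of an edge outside this spanning tree, and there are at most
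$F^2$ such runs. The other steps can be split into at most $F^2+F$ pieces of
length at most $R$.

Each piece lies in a ball with at most one cycle. Given its length and its two
ends, there are at most three choices for it: it uses no edge of the cycle, or
it follows the cycle in one of two directions. Its last vertex was visited
earlier, which leaves at most $j+1$ choices for that vertex. There are
$(j+2)^{O(F^2)}$ ways to divide the steps into runs and pieces. Each fresh step
has at most $q$ choices, except that the first step has $d$. This proves the
claim.

By \eqref{eq:trace} and Markov's inequality,
\[
\mathbb P\big(\|\mA_\chi\|>\theta+\eta\big)\le
b(\log b)^{O(1)}\Big(\frac{\theta}{\theta+\eta}\Big)^{2p}.
\]
For large $C$ this is $o(b^{-k})$. A union bound over the fewer than
$m^k\le b^k$ nontrivial characters finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:test}}
Let $\ell$ be the least integer with $d^{4\ell}\ge m^k$. Then
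\begin{equation}\label{eq:ell}
m^{1/\ell}\le d^{4/k},\qquad d^{2\ell}\le d^2m^{k/2}.
\end{equation}
Put $S_\chi=\tr\mA_\chi^{2\ell}$ for $\chi\ne1$, and
$S_1=\tr\mA_1^{2\ell}-d^{2\ell}$. The machine computes a real approximation to
every $S_\chi$ with error at most $1$. It accepts if all the approximations are
at most the integer $b^2\theta^{2\ell}-1$.

If it accepts, then every eigenvalue $\lambda$ of $B^a$, other than one copy of
$d$, satisfies $\lambda^{2\ell}\le b^2\theta^{2\ell}$. Since $b\le m^3$,
\eqref{eq:ell} gives $\mu(B^a)\le\theta b^{1/\ell}\le\theta d^{12/k}$.
Conversely, if $\mu(B^a)\le\theta d^{1/k}$, then \eqref{eq:ell} gives
$S_\chi\le bd\,m^{1/2}\theta^{2\ell}$ for all $\chi$. Since $b\ge m$, the
machine accepts when $m$ is large.

It remains to compute the traces. Let $w(h)$ be the number of closed walks of
length $2\ell$ in $B$ whose voltages sum to $h$. Then
\[
\tr\mA_\chi^{2\ell}=\sum_{h\in H}w(h)\chi(h).
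\]
The machine lists all $bd^{2\ell}\le d^2m^{3+k/2}$ walks. For fixed $k$, each
walk costs $m^{O(1)}$ steps, with an exponent that does not depend on $k$. So
the listing takes $O(m^k)$ steps if $k\ge k_0$. Merge sort then produces the
$m^k$ records $(h,w(h))$.

The machine next makes $k$ passes. In pass $i$ it sorts the records so that
those differing only in coordinate $i$ are consecutive. It then replaces each
block of $m$ values by its discrete Fourier transform, computed from the
definition in $O(m^2)$ arithmetic operations. Each root of unity is approximated
to within $2^{-P}$ by a number with $O(P)$ bits, and all other arithmetic is
exact. A product of $k$ such approximations has error at most $2^{k-P}$. So the
final error is at most $bd^{2\ell}2^{k-P}$, which is at most $1$ for some
$P=O(\log m)$. All numbers have $O(\log m)$ bits for fixed $k$. Merge sort runs
on a multitape machine with logarithmic overhead, so the total time is
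$m^{k+1}(\log m)^{O(1)}$. \qed

\subsection{Proof of Lemma~\ref{lem:probe}}
The probes with $\delta=0$ give $t_i^mx_v=x_v$ for all $i$ and $v$. Hence
$\Phi(v,h)=t^hx_v$ is well defined on $[b]\times H$. Since the $t_i$ are
commuting automorphisms, the probes with $\delta=1$ show that $\Phi$ maps edges
of $B^a$ to edges of $X$. Two neighbors of $(u,h)$ have the form $(v,h+a(u,v))$
and $(w,h+a(u,w))$ with $v<w$. Their second coordinates differ by
$a(v,u)+a(u,w)$, so their images are at distance $2$, and in particular are
distinct.

Both graphs are $d$-regular, so $\Phi$ maps the neighbors of each vertex
bijectively onto the neighbors of its image. The graph $B^a$ is connected
because $\mu(B^a)<d$. Thus the image of $\Phi$ is a component $X_0$. An
eigenfunction of $X_0$ with eigenvalue $\lambda\ne d$ pulls back to an
eigenfunction of $B^a$ with the same eigenvalue, so $|\lambda|\le\mu(B^a)$.
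\qed

\subsection{Proof of Proposition~\ref{prop:linked}(i)}
By (R1), the maps $t_i$ are commuting automorphisms of $X$, and every link of
type $i$ has the form $y\to t_iy$.

\emph{Tapes.} The successor links divide the cells into directed paths and
cycles. Suppose there is a cycle, and take a shortest one, of length $p$. The
bits alternate, so $p$ is even. While $z$ goes once around the cycle, $\pi(z)$
takes $p/2$ successor steps and returns to its starting cell. This gives a
shorter cycle, a contradiction. So the cells form paths, which we call
\emph{tapes}. Number the cells of a tape from $0$. By induction, the parent of
cell $i$ is cell $\lfloor i/2\rfloor$ of the same tape.

\emph{Words.} Consider a grammar link $z\to z'$ labeled $Y$. We claim that $z'$
lies on the tape of $z$, at or after $z$, and that $Y$ derives the word from $z$
to $z'$. Use induction on the number of cells after $z$. In the production given
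by (R3), $Y_1$ is a terminal. So the links for the nonterminals among
$Y_2,\dots,Y_p$, taken in order, start later on the same tape, and the induction
hypothesis applies to each of them. This proves the claim.

Applied to the start symbols, the claim shows that each tape spells a word
$P(D)\#^p$ of $\mathcal L$. The index of a closing mark equals the number of
blocks in its excursion, so the second parameter of $D$ is our $k$. By
Lemma~\ref{lem:test}(i), $\mu(B^a)\le\theta d^{12/k}<d$.

\emph{Pointers.} Consider a back link $z\to z'$. By induction on the position of
$z$, the cell $z'$ lies on the tape of $z$, at or before $z$, and no cell of
$Q_1$ lies strictly between them. So the previous home, previous start, and
opening mark of a cell are the nearest earlier cells of those kinds. A second
induction along the tape shows that the up link from the home of $v$ in round
$j$ goes to the home of $v$ in round $j-1$.

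\emph{Probes.} Fix a tape, and let $x_v$ be the location of the home of $v$ in
round $1$. By (R5), the home of $v$ in round $j$ is located at $t^{c_j}x_v$. If
the $j$th probe is $(v,w,h,\delta)$, then the marks of round $j$ are located at
$t^{c_j}x_v$ and $t^{c_j+h}x_w$. Hence $\dist(x_v,t^hx_w)=\delta$. By
Lemma~\ref{lem:probe}, all cells of $P(D)$ are located in one component $X_0$.
This component is invariant under every $t_i$ and satisfies
$\mu(X_0)\le\theta d^{12/k}$. Each padding cell is located within distance $7s$
of its predecessor, so the whole tape is located in $X_0$.

\emph{Connectivity.} By the last item of (R5), every component of $X$ contains
the location of a cell. So it equals $X_0$ for some tape, and no link of type
$i\in[k]$ leaves it. Links between cells stay within one tape, and all other
links are loops. Thus no link joins two components. Since the linked graph is
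link-connected, $X=X_0$. \qed

\subsection{Proof of Proposition~\ref{prop:linked}(ii)}
By Lemma~\ref{lem:lift}, there is a design $(m,k,B,a_0)$ with $b$ even,
$b\in\{m^2,m^2+1\}$, the girth of $B$ greater than $100s$, and
$\mu(B^{a_0})\le\theta d^{1/k}$. Put $X=B^{a_0}$ and $t_i(v,h)=(v,h+e_i)$. The
graph $X$ is connected. A nonbacktracking walk in $X$ projects to one in $B$. So
the girth of $X$, and the distance between distinct vertices of a fiber, both
exceed $100s$. Let $Z$ be a maximal set of vertices of $X$ with pairwise
distances greater than $s$. Every vertex is within distance $s$ of $Z$, and
every ball of radius $s/2$ contains at most one vertex of $Z$.

\emph{Automorphisms.} For each $y\in Z$ and $i\in[k]$, install a link
$y\to t_iy$ of type $i$. A ball of radius $s/2$ contains at most $2k$ ends of
these links. To check the uniqueness in (R1), take two paths of length $s+1$
that leave $x$ along different edges. Choose $y_1,y_2\in Z$ within distance $s$
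of their ends. By the girth bound, there is a unique shortest path from $y_1$ to
$y_2$, and it passes through $x$. A vertex $x'$ with the prescribed distances to
$t_iy_1$ and $t_iy_2$ lies at the corresponding place on the unique shortest
path between these two vertices. So $x'=t_ix$. The same argument, applied to
$t_iZ$, handles the reversed links.

\emph{Placing the word.} Choose $f_1,\dots,f_b\in H$ independently and
uniformly. Put $x_v=(v,f_v)$ and $a(v,w)=a_0(v,w)+f_v-f_w$, and let
$D=(m,k,B,a)$. The map $(v,h)\mapsto t^hx_v$ is an isomorphism from $B^a$ to
$X$. So the vertices $x_v$ satisfy all the probes of $D$, and the Fourier test
accepts $D$. Place the homes of round $1$ at the vertices $x_v$, and place the
other cells of $P(D)$ as (R5) prescribes.

We divide these cells into groups. The $J$ homes of $v$ form a group
\emph{owned} by $v$. The excursion of a probe $(v,w,h,\delta)$ forms a group
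owned by $v$ and $w$. For large $m$ there are at most $m^3$ groups, each with at
most $m^3$ cells. The cells of a group are located in a single fiber. At most
$2k$ of them share a location, because the $c_j$ are distinct in $H$ and each
block of an excursion visits a vertex at most twice.

The locations of a group depend only on the values $f_v$ of its owners. This
includes the probes with $\delta=2$, because $f_u$ cancels in $a(v,u)+a(u,w)$.
Adding a common element of $H$ to these values translates the group. So if two
groups have no common owner, we can condition so that one is fixed and the other
is a uniformly random translate of a fixed set. At most one vertex of a fiber is
within distance $s$ of a given vertex. Hence the two groups come within distance
$s$ of each other with probability at most $m^{6-k}$. There are at most $m^6$
pairs of groups, and $k\ge13$. We may therefore fix the $f_v$ so that this
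happens for no such pair.

Now any two groups that meet a common ball of radius $s/2$ share an owner. A
vertex of $B$ owns $k+2+d^2$ groups. So at most $2(k+2+d^2)$ groups meet the
ball, each in one vertex, and the ball contains at most $K_0-1$ cells of $P(D)$.

\emph{Padding.} Join two vertices of $Z$ if their distance is at most $2s+1$.
The resulting graph is connected. Root a spanning tree of it at a vertex within
distance $s$ of the last cell of $P(D)$. Traverse the tree depth first, listing
vertices of even depth on first entry and vertices of odd depth on last exit.
Consecutive vertices of the list are at distance at most $3$ in the tree, and
hence at most $6s+3\le7s$ in $X$. Place one padding cell at each vertex of the
list, in this order. Since $|Z|\ge m^{k+2}/d^{s+1}$, the padding is longer than
the running time $m^{k+1}(\log m)^{O(1)}$ when $m$ is large. So the tape spells
a word of $\mathcal L$. Every ball of radius $s/2$ contains at most $K_0$ cells,
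so cells with a common location can be given distinct slots.

\emph{The remaining links.} Choose a preimage of the word over $\Sigma'$ that
all three grammars generate. Give cell $i$ the bit $i\bmod2$, the parent
$\lfloor i/2\rfloor$, and the index that (R5) prescribes. Take a parse tree in
each grammar. For each nonterminal node, link the first cell of its span to the
last. By (F2) these cells are children of the node, so a cell receives at most
two link ends from each grammar.

For each cell in $Q_0$, at position $i$, let $i'$ be the position of the nearest
earlier cell in $Q_1$. Install the back links from $i-j$ to $i'+j$ for
$0\le j\le(i-i')/2$. For each of the three pairs $(Q_0,Q_1)$, the open intervals
$(i',i)$ are disjoint. Finally, install the up links between the homes of the
same vertex in consecutive rounds. All conditions now hold, and each cell has
$O(1)$ link ends. So we can take $K=O(K_0)+2k=O_d(k^2)$. \qed

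\subsection{Proof of Lemma~\ref{lem:decode}}
\emph{Locality.} A core has at most $L$ vertices, and $L>2g+2$. So (G1) and (G2)
can be checked with radius $O(L)$, and the restored edges at a vertex can be
found with the same radius.

Take a path of length $p$ in $X$. The ends of the restored edges of one core are
within distance $L+1$ of each other in $G$. We can therefore replace the part of
the path from the first to the last restored edge of that core by at most $L+1$
edges of $G$. Between restored edges of different cores, the path has at least
$L-1$ edges of $G$. So the ends of the path are at distance at most $3p+2L$ in
$G$. In particular, both ends of a link are within distance $O(\rho+L)=O(s)$ of
its core in $G$. It follows that (G3), and every $s$-local condition, can be
checked in $G$ with radius $O_d(s)$.

\emph{Connectivity.} Every edge of $G$ that avoids $W$ is an edge of $X$. The
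neighbors of a vertex of $W$ lie on the four sites of its core, and each site is
joined in $X$ to an end of the corresponding link. So if $G$ is connected, the
decoded linked graph is link-connected.

\emph{Spectrum.} Put $\Lambda=\max\{\mu(X),\theta\}$ and
\[
\alpha(v)=\frac\pi2\min\Big\{1,\ \frac{\max\{\dist_G(v,W)-1,\,0\}}{g}\Big\}.
\]
For a real function $f$ on $V(G)$, let $f_0=f\sin\alpha$ and $f_1=f\cos\alpha$.
Then $\|f\|^2=\|f_0\|^2+\|f_1\|^2$, and the adjacency matrix $\mA$ of $G$
satisfies
\[
\langle f,\mA f\rangle-\langle f_0,\mA f_0\rangle-\langle f_1,\mA f_1\rangle
=\sum_{u,v}\mA_{uv}f(u)f(v)\big(1-\cos(\alpha(u)-\alpha(v))\big).
\]
Along an edge, $\alpha$ changes by at most $\pi/(2g)$. So the right side is at
most $\frac{\pi^2d}{8g^2}\|f\|^2\le\frac{2d}{g^2}\|f\|^2$ in absolute value.

The function $f_1$ is supported within distance $g$ of $W$. By (G2) this set
induces a forest, so $|\langle f_1,\mA f_1\rangle|\le\theta\|f_1\|^2$. The
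function $f_0$ is supported at distance at least $2$ from $W$, where $G$ and $X$
induce the same graph. Hence
$\langle f_0,\mA f_0\rangle\ge-\Lambda\|f_0\|^2$ always, and
$\langle f_0,\mA f_0\rangle\le\Lambda\|f_0\|^2$ whenever $\sum_vf_0(v)=0$. The
latter is one linear condition on $f$. By the Courant--Fischer theorem, all
eigenvalues of $G$ other than the largest are at most $\Lambda+2d/g^2$ in
absolute value. \qed

\subsection{Proof of Lemma~\ref{lem:encode}}
We choose the anchors one at a time, at pairwise distances greater than $3L$.
For a link end $x$ and an edge at $x$, there are $q^{\rho-1}$ candidates at
distance $\rho$ from $x$ in that direction. An earlier anchor within distance
$3L$ of a candidate belongs to a link end within distance $2\rho+3L$ of $x$.
There are at most $2K'$ such anchors, and each excludes at most $d^{3L+1}$
candidates. So a candidate remains. Start a site of the required length at each
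anchor. A site has at most $L$ vertices, so distinct sites are at distance
greater than $L$ in $X$. By the girth bound, each site is an induced path.

Insert any subset of the links. Let $G$ be the result, and let $W$ be the set of
new vertices. The graph $G$ is connected, since the ends of each deleted edge
are still joined through a core. The inserted cores are induced subgraphs. Take
a path that is shortest among all paths between distinct cores. After we drop
any of its ends that lie in $W$, it is a path of $X$ between distinct sites. So
its length exceeds $L$.

Next consider a path or cycle of length at most $L$ in $G$ that begins and ends
in $W$ and otherwise avoids $W$. The set $W$ is independent, and no vertex has
two neighbors in $W$. So the inner part is a path of $X$ between two distinct
neighbors of $W$. These lie on the same site, and by the girth bound the inner
part runs along that site. It uses no deleted edge, so it is an entire segment.
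Thus the original path is a subdivided edge of a core.

Every cycle of length at most $L$ meets $W$, by the girth bound. By the previous
paragraph it lies in an inserted core. Conversely, every edge of a core lies on
such a cycle, because a core is $2$-connected and has at most $L$ vertices. This
proves (G1). Since $l_e\ge2g+2$, the previous paragraph also shows that vertices
of $W$ are at distance at least $2g+2$, and that $G$ has no cycle of length at
most $2g+1$. This proves (G2).

The cores are pairwise nonisomorphic and have no nontrivial automorphisms. So
decoding recovers $X$, the types, and the anchors. Since the girth exceeds
$4\rho$, each link end is the only vertex at distance $\rho$ from both of its
anchors. This proves (G3). \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We choose the parameters in the following order, each as small as possible.
\begin{enumerate}
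\item Choose $k\ge k_0$ with $\theta d^{12/k}\le\theta+\epsilon/2$. Then
$k=O_d(1/\epsilon)$. This fixes $T=O_d(\epsilon^{-4})$ and
$K=O_d(\epsilon^{-2})$.
\item Choose $g\ge2$ with $g^9\ge T$ and $2d/g^2\le\epsilon/2$. Then
$g=O_d(\epsilon^{-1/2})$. This fixes the cores and $L=O_d(g)$.
\item Choose $\rho$ with $q^{\rho-1}>2(K+2)d^{3L+1}$. Put $s_0=2\rho+3L$ and
$\beta=d^{-2s_0-1}$.
\item Choose an even $s\ge2s_0$ with $\nu Kq^{-s/2}\le\beta/4$.
\end{enumerate}
Then $\rho$, $s_0$, and $s$ are all $O_d(\epsilon^{-1/2})$. By
Lemma~\ref{lem:decode}, (G1)--(G4) form a rule of radius $O_d(\epsilon^{-1/2})$.

\emph{Part (a).} If a connected graph $G$ passes, then it is $d$-regular by
(G1). Lemma~\ref{lem:decode} and Proposition~\ref{prop:linked}(i) give
\[
\mu(G)\le\theta d^{12/k}+2d/g^2\le\theta+\epsilon .
\]

\emph{Parts (b) and (c).} Given a large $N$, put
$m=\lfloor(N/(1+\beta))^{1/(k+2)}\rfloor$ and take the linked graph of
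Proposition~\ref{prop:linked}(ii). It has an even number
$n=(1+o(1))N/(1+\beta)$ of vertices. Let $I$ be its number of links. Each link
end lies in at least $q^{s/2}$ of the $n$ balls of radius $s/2$. So
$I\le Knq^{-s/2}$, and hence $\nu I\le\beta n/4$.

A maximal set of vertices with pairwise distances greater than $2s_0$ has at
least $\beta n$ elements. Put an idle loop at each of them. Give $\nu$ of these
loops the second idle type and the others the first, and order the loops of each
type. Every ball of radius $s_0$ now contains at most $K+2$ link ends. So
Lemma~\ref{lem:encode} provides sites for all the links.

Let $N-\beta n/2\le N'\le N$ with $dN'$ even. The number $\Delta=N'-n-\nu I$ is
divisible by $\sigma$ and lies between $(\beta/4-o(1))n$ and $(\beta+o(1))n$.
Write
\[
\Delta=\nu j_1+(\nu+\sigma)j_2,\qquad 0\le j_2<\nu/\sigma ,
\]
with integers $j_1,j_2$. For large $N$ we have $0\le j_1\le\beta n-\nu$. Insert
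the $I$ original links, the first $j_1$ idle loops of the first type, and the
first $j_2$ idle loops of the second type. The resulting graph $G_{N'}$ is
connected, has $N'$ vertices, and passes the rule. The range of $N'$ contains
$[(1-c)N,N]$ for $c=\beta/4$. Taking $N'=N$ proves (b).

When $N'$ decreases by $\sigma$, the numbers $j_1$ and $j_2$ change by $O_d(1)$.
So $G_{N'}$ and $G_{N'-\sigma}$ differ in $O_d(1)$ vertices and edges. Delete
any $\sigma$ vertices of $G_{N'}$. There is a bijection from the remaining
vertices to $V(G_{N'-\sigma})$ that is the identity on all but $O_d(1)$ of them.
Degrees are at most $d$, so $O_d(1)$ edge changes turn this bijection into an
isomorphism. This proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
A rule of radius $r$ can be viewed as a rule of any larger radius. At the cost
of decreasing $c_d$, we may therefore assume that $4q^{-r}\le(d-\theta)/2$. Put
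$R=r+1$. Let $G$ be a sufficiently large connected $d$-regular graph that
passes. We find a connected $d$-regular passing graph, at least as large as $G$,
that satisfies the stated bound.

\emph{Case 1: the ball of radius $R$ around some vertex $u$ is a tree.} Let $e$
be an edge at $u$. We use the standard fact that a cut with $p$ edges and sides
of sizes $n_1,n_2$ gives $\lambda_2\ge d-p(1/n_1+1/n_2)$. If $e$ is a bridge,
then each side has at least $q^r$ vertices, and so $\lambda_2(G)\ge d-2q^{-r}$.

Otherwise take two copies of $G$, and replace the two copies of $e$ by the two
corresponding edges between the copies. This double cover is connected. The
cycle space of a ball of radius $r$ in $G$ is generated by cycles of length at
most $2r+1$, and none of these contains $e$. So every such ball lifts to two
disjoint copies of itself, and the cover passes the rule. The cut between the
two copies of $G$ gives $\lambda_2\ge d-4/|V(G)|\ge d-4q^{-r}$. In both subcases
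we have found a passing graph with $\lambda_2\ge\theta+(d-\theta)/2$.

\emph{Case 2: every ball of radius $R$ contains a cycle.} Fix a vertex $o$ and
write $|v|=\dist(o,v)$. Call $v\ne o$ \emph{defective} if it has at least two
neighbors $u$ with $|u|\le|v|$. On any cycle, a vertex farthest from $o$ is
defective. So every vertex is within distance $R$ of a defective vertex. The
function $\varphi(j)=\big(1+j\frac{q-1}{q+1}\big)q^{-j/2}$ satisfies
\[
d\varphi(1)=\theta\varphi(0),\qquad
\varphi(j-1)+q\varphi(j+1)=\theta\varphi(j),\qquad
q^{-1/2}\le\frac{\varphi(j+1)}{\varphi(j)}\le\frac\theta d<1 .
\]
Put $f(v)=\varphi(|v|)$ and $\xi=1-\theta/d$. Every $v\ne o$ has a neighbor
closer to $o$. So these relations give $\mA f\ge\theta f$ everywhere, and
$\mA f\ge(\theta+\xi)f$ at defective vertices.

Let $f_j$ be the restriction of $f$ to $\{v:|v|\le j\}$, and put
$M_j=\|f_j\|^2$. Each $v$ with $|v|\le j-R-1$ has a defective vertex $u$ within
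distance $R$. This vertex satisfies $|u|\le j-1$ and
$f(u)^2\ge q^{-R}f(v)^2$. Each $u$ serves at most $3q^R$ vertices $v$. Since
$f_j\ge0$, and $\mA f_j=\mA f$ wherever $|v|\le j-1$, we obtain
\[
\langle f_j,\mA f_j\rangle\ge\Big(\theta+\frac\xi3q^{-2R}\Big)M_{j-R-1}.
\]
We have $1\le M_j\le2(j+1)^3$, so $M_j$ cannot grow geometrically. Thus for
every $\zeta>0$ there is $j_0=j_0(\zeta,R)$ such that
$M_{j-R-1}\ge(1-\zeta)M_j$ for some $j$ with $R+1\le j\le j_0$. If $\zeta$ is
small enough in terms of $d$ and $R$, then the Rayleigh quotient of this $f_j$
is at least $\theta+\frac\xi6q^{-2R}$.

Since $G$ is large, it has two vertices at distance greater than $2j_0+1$.
Taking each of them as $o$ gives two such functions whose supports are disjoint
and nonadjacent. By the Courant--Fischer theorem,
$\lambda_2(G)\ge\theta+\frac{\xi}{6q^2}\,q^{-2r}$. \qed

\begin{thebibliography}{99}\small

\bibitem{agv} M.~Ab\'ert, Y.~Glasner, and B.~Vir\'ag, \emph{The measurable
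Kesten theorem}, Ann. Probab., 44 (2016).

\bibitem{akp} I.~Adler, N.~K\"ohler, and P.~Peng, \emph{On testability of
first-order properties in bounded-degree graphs}, SODA, 2021; arXiv:2008.05800.

\bibitem{ackm} N.~Agarwal, K.~Chandrasekaran, A.~Kolla, and V.~Madan, \emph{On
the expansion of group-based lifts}, SIAM J. Discrete Math., 33 (2019).

\bibitem{alon} N.~Alon, \emph{Explicit expanders of every degree and size},
Combinatorica, 41 (2021).

\bibitem{angluin} D.~Angluin, \emph{Local and global properties in networks of
processors}, STOC, 1980.

\bibitem{berger} R.~Berger, \emph{The undecidability of the domino problem},
Mem. Amer. Math. Soc., 66 (1966).

\bibitem{bollobas} B.~Bollob\'as, \emph{A probabilistic proof of an asymptotic
formula for the number of labelled regular graphs}, European J. Combin., 1
(1980).

\bibitem{bookgreibach} R.~V. Book and S.~A. Greibach, \emph{Quasi-realtime
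languages}, Math. Systems Theory, 4 (1970).

\bibitem{bordenave} C.~Bordenave, \emph{A new proof of Friedman's second
eigenvalue theorem and its extension to random lifts}, Ann. Sci. \'Ec. Norm.
Sup\'er., 53 (2020).

\bibitem{clp} M.~Chapman, N.~Linial, and Y.~Peled, \emph{Expander graphs -- both
local and global}, Combinatorica, 40 (2020); arXiv:1812.11558.

\bibitem{engelfriet} J.~Engelfriet, \emph{An elementary proof of double Greibach
normal form}, Inform. Process. Lett., 44 (1992).

\bibitem{friedman} J.~Friedman, \emph{A proof of Alon's second eigenvalue
conjecture and related problems}, Mem. Amer. Math. Soc., 195 (2008).

\bibitem{hua} Y.~Hua, K.~Miller, A.~L. Bertozzi, C.~Qian, and B.~Wang,
\emph{Efficient and reliable overlay networks for decentralized federated
learning}, arXiv:2112.15486, 2021.

\bibitem{fedlay} Y.~Hua, J.~Pang, X.~Zhang, Y.~Liu, X.~Shi, B.~Wang, Y.~Liu, and
C.~Qian, \emph{Towards practical overlay networks for decentralized federated
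learning}, arXiv:2409.05331, 2024.

\bibitem{jmopt} F.~G. Jeronimo, T.~Mittal, R.~O'Donnell, P.~Paredes, and
M.~Tulsiani, \emph{Explicit abelian lifts and quantum LDPC codes}, ITCS, 2022;
arXiv:2112.01647.

\bibitem{jmrw} F.~G. Jeronimo, T.~Mittal, S.~Roy, and A.~Wigderson, \emph{Almost
Ramanujan expanders from arbitrary expanders via operator amplification}, FOCS,
2022; arXiv:2209.07024.

\bibitem{kkp} A.~Korman, S.~Kutten, and D.~Peleg, \emph{Proof labeling schemes},
Distrib. Comput., 22 (2010).

\bibitem{lst} C.~Lautemann, T.~Schwentick, and D.~Th\'erien, \emph{Logics for
context-free languages}, CSL, 1994.

\bibitem{lawsiu} C.~Law and K.-Y. Siu, \emph{Distributed construction of random
expander networks}, INFOCOM, 2003.

\bibitem{lubetzkysly} E.~Lubetzky and A.~Sly, \emph{Cutoff phenomena for random
walks on random regular graphs}, Duke Math. J., 153 (2010).

\bibitem{lps} A.~Lubotzky, R.~Phillips, and P.~Sarnak, \emph{Ramanujan graphs},
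Combinatorica, 8 (1988).

\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and
B.~Ag\"uera~y Arcas, \emph{Communication-efficient learning of deep networks
from decentralized data}, AISTATS, 2017.

\bibitem{mop} S.~Mohanty, R.~O'Donnell, and P.~Paredes, \emph{Explicit
near-Ramanujan graphs of every degree}, STOC, 2020; arXiv:1909.06988.

\bibitem{nilli} A.~Nilli, \emph{On the second eigenvalue of a graph}, Discrete
Math., 91 (1991).

\bibitem{openai} OpenAI, \emph{Deterministic nonbipartite Ramanujan graphs in
every fixed degree}, preprint, github.com/openai/math, 2026.

\bibitem{oppenheim} I.~Oppenheim, \emph{Local spectral expansion approach to
high dimensional expanders part I: Descent of spectral gaps}, Discrete Comput.
Geom., 59 (2018).

\bibitem{dex} G.~Pandurangan, P.~Robinson, and A.~Trehan, \emph{DEX:
Self-healing expanders}, arXiv:1206.1522, 2012.

\bibitem{rosenkrantz} D.~J. Rosenkrantz, \emph{Matrix equations and normal forms
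for context-free grammars}, J. ACM, 14 (1967).

\bibitem{simon} B.~Simon, \emph{Semiclassical analysis of low lying eigenvalues
I}, Ann. Inst. H. Poincar\'e Sect. A, 38 (1983).

\bibitem{sun} T.~Sun, D.~Li, and B.~Wang, \emph{Decentralized federated
averaging}, arXiv:2104.11375, 2021.

\bibitem{zuk} A.~\.Zuk, \emph{Property (T) and Kazhdan constants for discrete
groups}, Geom. Funct. Anal., 13 (2003).

\end{thebibliography}
\end{document}
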